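# The Accumulation Points of the Truncated Three-Term HS Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Zhang (2009) proved that their truncated three-term Hestenes–Stiefel (HS) method satisfies $\liminf\|g_k\|=0$ when the level set is bounded, the gradient is Lipschitz continuous, and the strong Wolfe line search is used. We describe all accumulation points of the method, assuming only a $C^1$ function with a bounded level set and the Wolfe or the Armijo line search. Each accumulation point is stationary, or lies on a segment that joins two stationary accumulation points and is tangent there to the level surface. Hence the whole sequence converges if distinct stationary points have distinct values. For $C^1$ functions, Wolfe steps, dimension $n\ge2$ and truncation constant $c\le1$, a converse shows that the description is complete. We also prove convergence of the whole sequence when the stationary points are nondegenerate, the Wolfe parameter is below $3/4$, and one restart test is added. An example shows that this last result fails without the added test.

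## 1. Introduction

We study the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
for a function $f$ with continuous gradient $g$. A conjugate gradient method starts from $d_0=-g_0$ and generates
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad \alpha_k>0. \tag{1.2}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, and all norms are Euclidean. The Wolfe line search requires
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{1.3}$$
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.4}$$
with $0<\delta<\sigma<1$. The strong Wolfe line search replaces (1.4) by
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{1.5}$$
The Armijo line search has no curvature condition. It takes the largest $\alpha_k\in\{\bar\alpha\rho^j:j=0,1,\dots\}$ satisfying (1.3), where $\bar\alpha>0$ and $\rho,\delta\in(0,1)$. The HS parameter [1] and the Polak–Ribière–Polyak (PRP) parameter are
$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{1.6}$$

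The methods $d_k=-g_k+\beta_kd_{k-1}$ with these parameters can fail on nonconvex functions; see Powell [2] and, recently, Diao [3]. Gilbert and Nocedal [4] replaced $\beta_k$ by its positive part, which gives the PRP+ and HS+ methods. They proved $\liminf\|g_k\|=0$ for Wolfe steps with sufficient descent, a Lipschitz gradient and a bounded level set. Their argument was developed further in [5–8], and it still gives the same form of conclusion in recent work such as [9]. This conclusion provides one stationary accumulation point and says nothing about the others. Grippo and Lucidi [10] made every accumulation point of the PRP method stationary, but they needed a specially designed line search.

The three-term HS (TTHS) method is due to Zhang, Zhou and Li [11]. Cheng and Zhang [12] proposed a truncation of it and proved $\liminf\|g_k\|=0$ for strong Wolfe steps, a Lipschitz gradient and a bounded level set [12, Theorem 2.5]. For Armijo steps, they treated the untruncated method on uniformly convex functions.

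In this paper we weaken the hypotheses of their Theorem 2.5 and replace its conclusion by a description of the whole set of accumulation points. We use the idea of Gilbert and Nocedal [4] that a slowly turning path cannot be long inside a bounded set. In [4, 7, 12], the squares of the changes of direction are summed under the hypothesis that all gradients stay away from zero. Here we sum the changes themselves, over every stretch on which the gradient is not small. This shows that the path can bend only near stationary points.

Section 2 contains the convergence results, one of which also covers PRP+. Section 3 contains the converse and the example.

## 2. Global Convergence Analysis

Fix $c>0$. The method of [12, (2.26)] is
$$d_k=\begin{cases}-g_k+\beta_k^{\rm HS}d_{k-1}-\theta_ky_{k-1},&\text{if }|g_k^Ty_{k-1}|\ge c\|g_k\|^2\text{ and }\beta_k^{\rm HS}>0,\\ -g_k,&\text{otherwise},\end{cases} \tag{2.1}$$
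where $\theta_k=g_k^Td_{k-1}/d_{k-1}^Ty_{k-1}$. We call the second case a *restart*. It includes $k=0$, and also the case $d_{k-1}^Ty_{k-1}=0$, which Armijo steps allow. In both cases
$$g_k^Td_k=-\|g_k\|^2. \tag{2.2}$$

We establish two kinds of results.

(i) For general $C^1$ functions, we locate all accumulation points (Theorem 2.4).

(ii) For nondegenerate stationary points and a restricted class of directions, we prove convergence even when stationary values coincide (Theorem 2.8).

We suppose throughout that $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point.

**Assumption 2.1.** The function $f$ is continuously differentiable on $R^n$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

Let $B$ be the diameter of $\Omega$ and let $\gamma=\max_\Omega\|g\|$. Let $\omega$ be the modulus of continuity of $g$ on the points within distance $1$ of $\Omega$, so that $\omega(t)\to0$ as $t\to0$. For descent directions, (1.3) shows that $f_k$ decreases strictly to a limit $f^*$. Define
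$$\Delta_k=f_k-f_{k+1},\quad u_k=\frac{d_k}{\|d_k\|},\quad t_k=\sum_{i<k}\|s_i\|,\quad I_\varepsilon=\{k:\|g_k\|\ge\varepsilon\}.$$
Let $X$ be the set of accumulation points of $\{x_k\}$ and let $S=\{x\in X:g(x)=0\}$. The set $X$ is nonempty and compact, and $f=f^*$ on $X$. It is nowhere dense, because no iterate belongs to it.

We use two elementary facts. First, nonzero vectors $a,b$ satisfy
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|}. \tag{2.3}$$
Second, if $\sum_{p<k<q}\|u_k-u_{k-1}\|\le\tau\le1/2$, then for $p\le i,k\le q$ and $p\le l<q$,
$$\|x_k-x_i-(t_k-t_i)u_l\|\le\tau|t_k-t_i|,\qquad\text{and hence}\qquad t_q-t_p\le2B. \tag{2.4}$$
This follows by summing the identities $s_j=\|s_j\|u_l+\|s_j\|(u_j-u_l)$.

**Lemma 2.2.** *Let Assumption 2.1 hold, let $g_k^Td_k\le-\nu\|g_k\|^2$ for some $\nu>0$ and all $k$, and let the Wolfe or the Armijo line search be used. Then*
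$$\Delta_k\ge\delta|g_k^Tu_k|\,\|s_k\|\ge\delta\nu\frac{\|g_k\|^2\|s_k\|}{\|d_k\|}. \tag{2.5}$$
*Moreover, for any $\varepsilon,D>0$, only finitely many $k\in I_\varepsilon$ satisfy $\|d_k\|\le D$.*

*Proof.* Inequality (2.5) follows from (1.3). Suppose that infinitely many $k\in I_\varepsilon$ satisfy $\|d_k\|\le D$. Along these indices $\delta\nu\varepsilon^2\alpha_k\le\Delta_k\to0$, so $\alpha_k\to0$ and $s_k\to0$.

For Wolfe steps, (1.4) gives $(1-\sigma)\nu\varepsilon^2\le d_k^Ty_k\le D\omega(\|s_k\|)$. For Armijo steps, the trial value $\alpha_k/\rho$ was rejected when $k$ is large, and the mean value theorem gives $(1-\delta)\nu\varepsilon^2\le D\omega(\|s_k\|/\rho)$. In both cases the right side tends to zero, a contradiction. □

The next lemma bounds the change of direction by the decrease of $f$.

**Lemma 2.3.** *Let Assumption 2.1 hold, and consider method (2.1) with the Wolfe or the Armijo line search. For each $\varepsilon>0$ there are $\eta,C>0$ such that all large $k\in I_\varepsilon$ satisfy*
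$$\|s_k\|\ge\eta,\qquad \|u_k-u_{k-1}\|\le C(\Delta_{k-1}+\Delta_k). \tag{2.6}$$

*Proof.* Choose $\eta>0$ with $\omega(\eta)<\min\{1,c\}\varepsilon/2$. At a restart $\|d_k\|\le\gamma$, so Lemma 2.2 shows that $I_{\varepsilon/2}$ contains only finitely many restarts. Thus every large $k\in I_{\varepsilon/2}$ satisfies $\|y_{k-1}\|\ge c\|g_k\|\ge c\varepsilon/2$, and therefore $\|s_{k-1}\|>\eta$.

Let $k\in I_\varepsilon$ be large. If $\|s_k\|\le\eta$, then $k+1\in I_{\varepsilon/2}$, which contradicts the preceding paragraph. So both $\|s_{k-1}\|$ and $\|s_k\|$ exceed $\eta$. Writing $u=u_{k-1}$ and $y=y_{k-1}$, we obtain from (2.5)
$$|g_{k-1}^Tu|\le\frac{\Delta_{k-1}}{\delta\eta},\qquad \frac1{\|d_k\|}\le\frac{\Delta_k}{\delta\eta\varepsilon^2}. \tag{2.7}$$
Since $k$ is not a restart,
$$(u^Ty)(d_k+g_k)=(g_k^Ty)u-(g_k^Tu)y. \tag{2.8}$$
The right side has norm at most $4\gamma^2$, and $\|d_k+g_k\|\ge\|d_k\|/2$ for large $k\in I_\varepsilon$. Hence $|u^Ty|\le8\gamma^2/\|d_k\|$. This estimate takes the place of a curvature condition. Since $g_k^Tu=u^Ty+g_{k-1}^Tu$, (2.7) gives a constant $C_1$ with
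$$|u^Ty|+|g_k^Tu|\le C_1(\Delta_{k-1}+\Delta_k).$$
Dividing (2.8) by $g_k^Ty$, we get
$$\Big\|\frac{u^Ty}{g_k^Ty}\,d_k-u\Big\|=\frac{\|(u^Ty)g_k+(g_k^Tu)y\|}{|g_k^Ty|}\le\frac{2\gamma C_1}{c\varepsilon^2}(\Delta_{k-1}+\Delta_k).$$
The coefficient of $d_k$ is positive because $\beta_k^{\rm HS}>0$. Now (2.3) yields (2.6). □

We can now prove the main theorem.

**Theorem 2.4.** *Let Assumption 2.1 hold, and consider method (2.1) with any $c>0$ and the Wolfe or the Armijo line search.*

*(i) For every $\varepsilon>0$ there is an integer $M$ such that any $M$ consecutive iterates include one with $\|g_k\|<\varepsilon$. In particular, $\liminf\|g_k\|=0$ and $S\ne\emptyset$.*

*(ii) For every $\bar x\in X\setminus S$ there are $a,b\in S$ such that*
$$\bar x\text{ lies in the open segment }(a,b),\qquad g(\bar x)^T(b-a)=0. \tag{2.9}$$

*Proof.* *Step 1. Stretches of large gradients.* Suppose that $p$ is large and that all $k$ with $p<k<q$ belong to $I_\varepsilon$. By Lemma 2.3,
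$$\sum_{p<k<q}\|u_k-u_{k-1}\|\le2C(f_p-f^*), \tag{2.10}$$
and the right side tends to zero as $p\to\infty$. Thus (2.4) and (2.6) give $(q-p-1)\eta\le2B$ for all large $p$. This proves (i).

*Step 2. The ends of a stretch.* Let $\bar x\in X\setminus S$. Choose indices $k_j\to\infty$ such that $x_{k_j}\to\bar x$ and $u_{k_j}$ converges to some $u$. By (2.2) and Lemma 2.2, $g(\bar x)^Tu=0$.

Fix $0<\varepsilon<\|g(\bar x)\|$. For large $j$, let $p_j<k_j<q_j$ be the nearest indices outside $I_\varepsilon$. They exist by (i), and $p_j\to\infty$. By (2.4) and (2.10),
$$x_{p_j}=\bar x-(t_{k_j}-t_{p_j})u+o(1),\qquad x_{q_j}=\bar x+(t_{q_j}-t_{k_j})u+o(1),$$
where both differences of $t$ lie in $[0,2B]$. Passing to a subsequence, we find $t,t'\in[0,2B]$ such that $\bar x-tu$ and $\bar x+t'u$ belong to $X$ and have gradients of norm at most $\varepsilon$.

*Step 3. Passage to the limit.* Let $\varepsilon\to0$. By compactness there are $t,t'\ge0$ with $a=\bar x-tu\in S$ and $b=\bar x+t'u\in S$. Both $t$ and $t'$ are positive, since $\bar x\notin S$. □

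**Corollary 2.5.** *Under the hypotheses of Theorem 2.4, the following statements hold.*

*(i) If distinct stationary points in $\Omega$ have distinct function values, then $\{x_k\}$ converges to a stationary point.*

*(ii) If the stationary points of value $f^*$ form a convex set, or if $f$ is a polynomial of degree at most five, then $\lim\|g_k\|=0$.*

*Proof.* In case (i), $S$ is a single point, so $X=S$ by (2.9). For (ii) it suffices to show $X=S$. This is immediate from (2.9) under the convexity hypothesis. In the polynomial case, (2.9) would give three distinct multiple zeros of $f-f^*$ on one line. Then $f=f^*$ on the whole line, which is impossible because $\Omega$ is bounded. □

Part (i) needs no Lipschitz condition, nondegeneracy or Łojasiewicz inequality. Distinctness of the stationary values is a generic property of smooth functions [13, Chapter II, Section 6].

We next allow stationary values to coincide. Call a stationary point $x^*$ *nondegenerate* if $g$ is differentiable at $x^*$ with a nonsingular derivative. We consider all directions which satisfy, for some constants $K,\Lambda,\nu>0$,
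$$\begin{gathered}d_k=\beta_kd_{k-1}+v_k,\qquad \|v_k\|\le K\|g_k\|,\\ 0\le\beta_k\le\Lambda\max\{\beta_k^{\rm PRP},0\},\qquad g_k^Td_k\le-\nu\|g_k\|^2.\end{gathered} \tag{2.11}$$
Corollary 2.9 gives cases in which (2.1) belongs to this class. Put $z_k=\|g_k\|/\|d_k\|$. Then
$$\|u_k-u_{k-1}\|\le2Kz_k. \tag{2.12}$$
This follows from (2.3) if $\beta_k>0$, and from $Kz_k\ge1$ if $\beta_k=0$.

**Lemma 2.6.** *Let Assumption 2.1 and (2.11) hold, with the Wolfe or the Armijo line search. For each $\varepsilon>0$, the sum $\sum_{k=p}^qz_k$ tends to zero as $p\to\infty$, uniformly over integer intervals $[p,q]\subset I_\varepsilon$. Moreover, $S\ne\emptyset$, and $X$ lies in the convex hull of $S$.*

*Proof.* Choose $\eta>0$ with $\Lambda\gamma\omega(\eta)\le\varepsilon^2/4$, and let $k\in I_\varepsilon$ be large. If $\|s_k\|\le\eta$, then $\beta_{k+1}\le1/4$, and Lemma 2.2 gives
$$\|d_{k+1}\|\le K\gamma+\tfrac14\|d_k\|\le\tfrac12\|d_k\|. \tag{2.13}$$
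If $\|s_k\|>\eta$, we use (2.5). In either case
$$\frac1{\|d_k\|}\le\frac{\Delta_k}{\delta\nu\eta\varepsilon^2}+\frac1{2\|d_{k+1}\|}.$$
Summing over $p\le k<q$ and rearranging, we obtain
$$\sum_{k=p}^q\frac1{\|d_k\|}\le\frac{2(f_p-f^*)}{\delta\nu\eta\varepsilon^2}+\frac2{\|d_q\|}.$$
The first claim follows from Lemma 2.2 and $z_k\le\gamma/\|d_k\|$.

If $I_\varepsilon$ contained all large $k$, then (2.12) and (2.4) would give $\sum\|s_k\|<\infty$. Inequality (2.13) would then hold for all large $k$, contrary to Lemma 2.2. Hence $\liminf\|g_k\|=0$ and $S\neq\emptyset$. Steps 2 and 3 of the proof of Theorem 2.4, without the claim $g(\bar x)^Tu=0$, now place each point of $X\setminus S$ between two points of $S$. □

When $\Lambda<4$, the path also stays almost straight as it passes a nondegenerate point.

**Lemma 2.7.** *Let the hypotheses of Lemma 2.6 hold with $\Lambda<4$, and let $x^*\in S$ be nondegenerate. Put $r_k=\|x_k-x^*\|$. There are $R_0,\tau,C_*>0$ with the following property. Suppose that $0<R_1<R\le R_0$, $p\le i<q$, and*
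$$r_k\le R\ \ (p\le k<q),\qquad r_i\le R_1,\qquad r_q>R,\qquad \sum_{p<k<q}z_k\le\tau.$$
*Then $\sum_{k=p}^iz_k\le C_*/\log(R/R_1)$.*

*Proof.* Take $x^*=0$ and let $H=g'(0)$. Choose $\zeta\in(0,1/16]$ with
$$\vartheta:=\frac{\Lambda}{4(1-\zeta)^2}<1.$$
Let $\kappa\in(0,\zeta]$ be sufficiently small in terms of $H$ and $\zeta$. Put $\tau=\kappa/(2K)$, and choose $R_0$ so that $\|g(x)-Hx\|\le\kappa\|x\|$ for $\|x\|\le R_0$. On this ball $\|g(x)\|$ is comparable to $\|x\|$, and $f(x)-f^*\le C\|x\|^2$. Here and below, $C$ denotes constants independent of $p,i,q,R,R_1$.

We may assume that $i$ is the last index in $[p,q)$ with $r_i\le R_1$. Let $j$ minimize $r_k$ on $[p,q)$, and put $r=r_j$. Then $r>0$ and $j\le i$. Shift the $t_k$ so that $t_j=0$. By (2.12) and (2.4),
$$\|x_k-x_j-t_ku_p\|\le\kappa|t_k|. \tag{2.14}$$
Thus $|t_k|\le2\|x_k-x_j\|\le4r_k$, and so
$$\tfrac15(r+|t_k|)\le r_k\le r+|t_k|\qquad(p\le k<q).$$
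For $p\le k\le q-2$, let $\lambda_k=\|g_{k+1}\|/\|g_k\|$, and let $\phi_k$ be the angle between $g_k$ and $g_{k+1}$. The last display shows that $\lambda_k\le C$ for $k<j$ and that $\lambda_k\ge1/C$ for $k\ge j$.

Since $Kz_{k+1}\le\zeta$, (2.11) gives $(1-\zeta)\|d_{k+1}\|\le\beta_{k+1}\|d_k\|$. The bound on $\beta_{k+1}$ then yields
$$z_k\le\frac{\Lambda}{1-\zeta}(\lambda_k-\cos\phi_k)\,z_{k+1}. \tag{2.15}$$

*Step 1. Regular steps.* Call $k\in[p,q-2]$ *regular* if $\cos\phi_k\ge1-\zeta$ and, when $k<j$, also $\lambda_k\le1+\zeta$.

If $|t_k|\ge r/\kappa$, then (2.14) gives $\|g_k/t_k-Hu_p\|\le2\kappa(\|H\|+1)$. Since $\|Hu_p\|\ge1/\|H^{-1}\|$ and $\kappa$ is small, $k$ is regular whenever $[t_k,t_{k+1}]$ misses $(-r/\kappa,r/\kappa)$. If $\|s_k\|\le\kappa r$, then $\|y_k\|\le\kappa(\|H\|+3)r_k$, so $k$ is again regular. Consequently, at most $2+2/\kappa^2$ indices are irregular.

*Step 2. The approach.* For regular $k<j$, (2.15) gives $z_k\le8\zeta z_{k+1}\le z_{k+1}/2$. For irregular $k<j$, it gives $z_k\le Cz_{k+1}$. By Step 1,
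$$\sum_{p\le k<j}z_k\le Cz_j. \tag{2.16}$$

*Step 3. The departure.* Put $P_k=z_k\|g_k\|^2$. Every real $\lambda$ satisfies $\lambda-(1-\zeta)\le\lambda^2/(4(1-\zeta))$. Hence (2.15) gives $P_k\le\vartheta P_{k+1}$ for regular $k\ge j$. It gives $P_k\le CP_{k+1}$ for irregular $k\ge j$. By Step 1,
$$P_k\le C\vartheta^{\,l-k}P_l\qquad(j\le k\le l<q). \tag{2.17}$$
For $j\le k<q$ we have $\Delta_k\le f_j-f^*\le Cr^2$, so (2.5) gives $\|s_k\|/r_k\le Cr^2/P_k$. Therefore
$$\log\frac R{R_1}\le\sum_{k=i}^{q-1}\log\frac{r_{k+1}}{r_k}\le\sum_{k=i}^{q-1}\frac{\|s_k\|}{r_k}\le\frac{Cr^2}{P_i}.$$
Using $\|g_k\|\ge r/C$ and (2.17) again, we obtain
$$\sum_{k=j}^iz_k\le\frac C{r^2}\sum_{k=j}^iP_k\le\frac{CP_i}{r^2}\le\frac C{\log(R/R_1)}.$$
Together with (2.16), this proves the lemma. □

**Theorem 2.8.** *Let Assumption 2.1 and (2.11) hold with $\Lambda<4$, and let the Wolfe or the Armijo line search be used. If every point of $S$ is nondegenerate, then $\{x_k\}$ converges to a stationary point.*

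*Proof.* The set $S$ is compact and discrete, so it is finite. By Lemma 2.6 it suffices to show that $S$ has only one point. Suppose that it has more.

Take constants $R_0,\tau,C_*$ valid for all points of $S$. Choose $R\le R_0$ so that the closed balls of radius $R$ about these points are disjoint. Fix an integer $N>4B/R$, and choose $R_1\le R/2$ so small that
$$\xi:=\frac{C_*}{\log(R/R_1)}\le\min\Big\{\frac\tau2,\frac1{8KN}\Big\}.$$
By the definition of $S$, there is $\varepsilon>0$ such that all large $k$ with $\operatorname{dist}(x_k,S)>R_1$ belong to $I_\varepsilon$.

A *passage* is a maximal interval $[p,q)$ of indices whose iterates stay in one of the balls, provided that some of these iterates lie within $R_1$ of its center. Let $i$ be the last index of such an iterate. Since $S$ has at least two points, every passage is finite and there are infinitely many passages. Each has length $t_q-t_p\ge R/2$.

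For a late passage, Lemma 2.6 gives $\sum_{i<k<q}z_k\le\tau/2$. Apply Lemma 2.7 with the starting indices $p'=i,i-1,\dots,p$ in turn. Each application gives $\sum_{k=p'}^iz_k\le\xi\le\tau/2$, which supplies the hypothesis of the next one. Hence $\sum_{k=p}^iz_k\le\xi$.

Now take all indices from the beginning of a late passage to the end of the $N$th passage counted from it. They split into $N$ intervals of the form $[p,i]$ and at most $N$ intervals contained in $I_\varepsilon$. The sum of $z_k$ over them is at most $N\xi+o(1)\le1/(4K)$. By (2.12) and (2.4), this part of the path has length at most $2B$. But its length is at least $NR/2>2B$, a contradiction. □

**Corollary 2.9.** *Let Assumption 2.1 hold, and let all stationary points in $\Omega$ be nondegenerate. Then $\{x_k\}$ converges to a stationary point for each of the following methods:*

*(i) method (2.1) with Wolfe steps, $\sigma<3/4$, and an additional restart whenever $\|g_k\|<c'\|g_{k-1}\|$, where $c'>0$ is arbitrary;*

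*(ii) method (2.1) with steps satisfying (1.3) and $g_{k+1}^Td_k=0$;*

*(iii) the PRP+ method with Wolfe steps and $g_k^Td_k\le-\nu\|g_k\|^2$ for some $\nu>0$, as in [4].*

*Proof.* In case (i), (1.4) and (2.2) give $d_{k-1}^Ty_{k-1}\ge(1-\sigma)\|g_{k-1}\|^2$. So we can take $\Lambda=1/(1-\sigma)<4$. Also $\theta_k=1-\|g_{k-1}\|^2/d_{k-1}^Ty_{k-1}\in(-3,1)$. Outside restarts, $v_k=-g_k-\theta_ky_{k-1}$ therefore satisfies $\|v_k\|\le(4+3/c')\|g_k\|$. In cases (ii) and (iii), (2.11) holds with $K=\Lambda=1$. □

We do not claim that the bound $3/4$ is optimal.

## 3. Sharpness of the Results

We have shown that the accumulation set $X$ of method (2.1) is nonempty, compact and nowhere dense, that $f$ is constant on it, and that (2.9) holds. The next theorem shows that, for $n\ge2$, $c\le1$ and Wolfe steps, there is no other restriction on $X$ or on the gradient along $X$. As in Powell [2], we prescribe the iterates first and then interpolate the function.

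**Theorem 3.1.** *Let $n\ge2$, $0<c\le1$ and $0<\delta<\sigma<1$. Let $X\subset R^n$ be nonempty, compact and nowhere dense, and let $\varphi\in C^1(R^n)$ vanish on $X$. Put $S=\{x\in X:\nabla\varphi(x)=0\}$. Suppose that every $\bar x\in X\setminus S$ lies in a segment $(a,b)$ with $a,b\in S$ and $\nabla\varphi(\bar x)^T(b-a)=0$.*

*Then there is $f\in C^1(R^n)$ with bounded level sets, with $f=0$ and $\nabla f=\nabla\varphi$ on $X$, for which some run of method (2.1) with strong Wolfe steps has accumulation set exactly $X$.*

*Proof.* After changing $\varphi$ far from $X$, we may assume that $\varphi(x)\to\infty$ as $\|x\|\to\infty$. Fix a smooth function $\chi$ that equals $1$ near $0$ and is supported in the open unit ball. We use twice that a series of $C^1$ functions converges in $C^1$ if the supports are disjoint and the $C^1$ norms tend to zero.

*Step 1. Balls on which $\varphi$ vanishes.* Choose a sequence $\{\bar x_j\}\subset X$ whose accumulation set is $X$. For $j=1,2,\dots$, select points outside $X$ as follows.

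If $\bar x_j\in S$, select one point within $1/j$ of it. Otherwise take the corresponding $a,b\in S$, and let $h$ be the homothety with center $\bar x_j$ and $h(a)=b$. The set $X\cup h^{-1}(X)$ is nowhere dense. So we can select $a'$ and $b'=h(a')$ outside $X$, within $1/j$ of $a$ and $b$, such that
$$\frac{|\nabla\varphi(\bar x_j)^T(b'-a')|}{\|b'-a'\|}<\frac{\|\nabla\varphi(\bar x_j)\|}{2j}. \tag{3.1}$$

List the selected points in order as $w_1,w_2,\dots$, and put $\varrho_i=\operatorname{dist}(w_i,X)$. If each selection is close enough to its target, the closed balls with centers $w_i$ and radii $\varrho_i/2$ are disjoint.

Let $m_i$ be the maximum of $\|\nabla\varphi\|$ on the closed ball with center $w_i$ and radius $\varrho_i$. This ball meets $X$, so $|\varphi|\le2\varrho_im_i$ on it. Also $m_i\to0$, because $\operatorname{dist}(w_i,S)\to0$. Hence we can subtract $\sum_i\chi(2(x-w_i)/\varrho_i)\varphi(x)$ from $\varphi$ without changing its values or gradient on $X$. The new $C^1$ function, still called $\varphi$, vanishes on disjoint open balls $W_i$ with centers $w_i$ and radii at most $\varrho_i/2$.

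*Step 2. Movement by restarts.* All iterates will lie within distance $2$ of $X$, so $D=\operatorname{diam}X+4$ bounds every step. We prescribe $x_k$, $f_k>0$ and $g_k\ne0$ so that
$$f_{k+1}\le f_k/2,\qquad D|g_k^Tu_k|\le f_k/2. \tag{3.2}$$
These inequalities imply (1.3).

Let $e$ be a unit vector with $e^Tg_{k-1}<0$, and put $g_k=-\kappa e$ with $\kappa>0$ small. Then step $k-1$ satisfies (1.5), and $g_k^Ty_{k-1}=\kappa^2+\kappa e^Tg_{k-1}<0$. So the method restarts with $d_k=\kappa e$. By repeating this, it can follow any polygon that starts in the direction $e$ and whose consecutive edge vectors have positive inner products.

Suppose that $x_k\in W_i\setminus\{w_i\}$ has just been reached; we begin with $x_0\in W_1\setminus\{w_1\}$. Since $n\ge2$, we can join $x_k$ to $w_i$ by a smooth simple arc in $W_i$ with initial tangent $-g_{k-1}$ (arbitrary if $k=0$) and final tangent $w_{i+1}-w_i$. Let the iterates follow a sufficiently fine inscribed polygon. Surround its vertices $x_l$ by disjoint closed balls in $W_i$, of radii $r_l$. At each vertex choose first $f_l$ and then $\kappa$ so small that (3.2) holds and
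$$f_l/r_l+\|g_l\|\le1/(l+1). \tag{3.3}$$

At the last vertex $x_l=w_i$, any $e$ close to the direction of $w_{i+1}-w_i$ is admissible. Unless $(w_i,w_{i+1})$ is one of the pairs $(a',b')$, take exactly that direction and step into $W_{i+1}\setminus\{w_{i+1}\}$.

*Step 3. Passing a nonstationary point.* Let $(w_i,w_{i+1})$ be the pair belonging to $\bar x_j$, and let $x_l=w_i$. After fixing $f_l$, put
$$x_{l+1}=\bar x_j+t\nabla\varphi(\bar x_j),\qquad e=\frac{x_{l+1}-x_l}{\|x_{l+1}-x_l\|},$$
$$f_{l+1}=\varphi(x_{l+1}),\qquad g_{l+1}=(I-ee^T)\nabla\varphi(\bar x_j).$$
For small $t>0$, the direction $e$ is admissible, $0<f_{l+1}\le f_l/2$, $\|x_{l+1}-\bar x_j\|\le1/j$, and the ray from $x_{l+1}$ along $e$ meets $W_{i+1}$. By (3.1), we can also ensure that $g_{l+1}\ne0$ and
$$\|g_{l+1}-\nabla\varphi(x_{l+1})\|\le\|\nabla\varphi(\bar x_j)\|/j. \tag{3.4}$$

Now set $g_l=-\kappa e$. Then $g_{l+1}^Td_l=0$ and $g_{l+1}^Ty_l=\|g_{l+1}\|^2$. Since $c\le1$, (2.1) gives
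$$d_{l+1}=-g_{l+1}+\kappa^{-1}\|g_{l+1}\|^2e.$$
As $\kappa\to0$, we have $u_{l+1}\to e$ and $g_{l+1}^Tu_{l+1}\to0$. So for small $\kappa$, the second inequality of (3.2) holds at $l+1$, and the next step can end in $W_{i+1}\setminus\{w_{i+1}\}$. We then return to Step 2.

*Step 4. Interpolation.* Surround each point $x_k$ constructed near $\bar x_j$ in Step 3 by a closed ball of radius $r_k\le1$ on which $|\varphi-f_k|<f_k/4$. By (3.2) these balls are mutually disjoint. They also miss $X$ and all $W_i$, where $\varphi=0$. Define
$$f(x)=\varphi(x)+\sum_k\chi\Big(\frac{x-x_k}{r_k}\Big)\Big[f_k-\varphi(x_k)+(g_k-\nabla\varphi(x_k))^T(x-x_k)\Big].$$
By (3.3) and (3.4), the $C^1$ norms of the terms tend to zero. So $f$ is $C^1$, has bounded level sets, and has the prescribed values and gradients on $X$ and at every $x_k$. Stage $j$ contributes finitely many iterates. All of them lie within $2/j$ of $X$, and one lies within $1/j$ of $\bar x_j$. Hence the accumulation set is $X$. □

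The function in Theorem 3.1 is only $C^1$. Our last result shows that $\liminf$ cannot be replaced by $\lim$ even under the hypotheses of [12, Theorem 2.5]. Its stationary accumulation points are nondegenerate. The example is a rotating cycle in the spirit of [2], in which the third term of (2.1) turns the path at each minimizer.

**Theorem 3.2.** *Let $0<\delta<1/2$, $\delta<\sigma<1$ and $0<c<1$. There are a function $f\in C^\infty(R^3)$ and a run of method (2.1) with strong Wolfe steps such that $\limsup\|g_k\|>0$. The function has bounded level sets, a Lipschitz gradient and only nondegenerate stationary points, and every point of $S$ is a local minimizer.*

*Proof.* *Step 1. The function.* Choose a rational multiple $\psi$ of $\pi$ slightly below $\pi/2$, and define $\lambda\in(0,1)$ by $\cos\psi=\lambda^2/(1-\lambda)$. We can arrange that $\lambda<\sigma$ and $\cos\psi<1/2-\delta$. Put
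$$G=-\frac{\sin\psi}{\lambda},\qquad w=\frac{1-\lambda}{2G}.$$
Let $Q$ be the rotation through $\psi$ about the third coordinate axis, and let $T(x)=e_1+Qx$ with $e_1=(1,0,0)$. The map $T$ has finite order. The orbits of $0$ and $e_1/2$ are the vertices and edge midpoints of a regular star polygon. Set
$$f(x)=\tfrac12\|x\|^2\ \text{ near }0,\qquad f(x)=Gx^{(2)}+\tfrac12\big(x^{(1)}-\tfrac12\big)^2\ \text{ near }e_1/2.$$
Transport these definitions by the powers of $T$, and extend $f$ smoothly so that $f(x)=\|x\|^2$ outside a bounded set.

*Step 2. Two iterations.* Formula (2.1) is unchanged when $d_{k-1}$ is multiplied by a positive number. A state $(r,p,q,v)$ stands for the point $x=(pr^2,qr^2,r)$ and the direction $a=(1,wr^2,vr)$. We also use a parameter $P$, and we work near the base point
$$r=p=q=P=0,\qquad v=\lambda-1.$$
Below, $O(r^j)$ means $r^j$ times a smooth function of these five variables. Put
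$$m=-(p+v),\qquad l=1+v,\qquad N=q+w-m/(2G).$$

At $x$ the gradient is $g=x$, and $g^Ta=-mr^2+O(r^4)$. Move along $a$ to the point $x'$ with first coordinate $1/2-Gwr^2$. There $g'=G(-wr^2,1,0)$, so $g'^Ta=0$ and $g'^T(g'-g)=G^2+O(r^2)$. For small $r\neq0$ there is no restart, and the next direction is a positive multiple of
$$b=\big(1,\ (w-m/G)r^2+O(r^4),\ vr+O(r^3)\big).$$
Move along $b$ to the point $x''$ with first coordinate $1+Pr^2$. Then
$$g''=x''-e_1=\big(Pr^2,\ Nr^2+O(r^4),\ lr+O(r^3)\big).$$
Up to terms $O(r^4)$,
$$g'^Tb=-mr^2,\qquad g''^Tb=(P+vl)r^2,\qquad g''^T(g''-g')=(l^2-GN)r^2.$$
At the base point, $m=1-\lambda$, $l=\lambda$, $N=0$ and $P+vl+m=(1-\lambda)^2$. Since $c<1$, there is again no restart, and
$$d''=\big(\beta+O(r^2),\ \theta G+O(r^2),\ (\beta v-(1+\theta)l)r+O(r^3)\big),$$
where
$$\beta=\frac{l^2-GN}{P+vl+m},\qquad \theta=\frac{P+vl}{P+vl+m}.$$
At the base point these satisfy
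$$(\beta,\theta G)=\frac{(\cos\psi,\sin\psi)}{1-\lambda},\qquad \beta v-(1+\theta)l=-\lambda. \tag{3.5}$$

We now check the line search. As the variables approach the base point, the values of $f/r^2$ at $x,x',x''$ tend to $1/2$, $(1-\lambda)/4$ and $\lambda^2/2$. For both steps, $-g_k^Ts_k/r^2$ tends to $(1-\lambda)/2$. So the ratios $\Delta_k/(-g_k^Ts_k)$ tend to $(1+\lambda)/(2-2\lambda)$ and $1/2-\cos\psi$, and both limits exceed $\delta$. Also $g'^Ta=0$ and $|g''^Tb/g'^Tb|\to\lambda<\sigma$. Thus (1.3) and (1.5) hold near the base point when $r\ne0$.

*Step 3. The return map.* Let $r_+=r(l+O(r^2))$ be the third coordinate of $g''$. Determine $P$ from
$$(Q^{-1}d'')^{(2)}-wr_+^2(Q^{-1}d'')^{(1)}=0.$$
This equation holds at the base point by (3.5). The derivative of its left side in $P$ there is $G\cos\psi/(1-\lambda)^2\ne0$. So it defines $P$ as a smooth function of the state. The point $T^{-1}x''=Q^{-1}g''$ and the direction $Q^{-1}d''$ then define a new state $\Phi(r,p,q,v)$. The expansions above show that $\Phi$ extends smoothly to $r=0$, and (3.5) shows that it fixes the base state.

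Translate the base state to $0$ and let $A=\Phi'(0)$. Split $R^4=E\oplus E'$ into the invariant subspaces belonging to the eigenvalues of $A$ of modulus less than $1$ and at least $1$. The first row of $A$ is $(\lambda,0,0,0)$, and $A-\lambda I$ is invertible on $E'$. Hence the coordinate $r$ vanishes on $E'$, and it is nonzero at some $e\in E$.

We follow Irwin's proof of the stable manifold theorem [14]. Take $\kappa<1$ greater than the spectral radius of $A|_E$, and let $\pi$ be the projection onto $E$ along $E'$. On sequences with the norm $\sup_j\kappa^{-j}\|\xi_j\|$, the map
$$(\xi_j)\mapsto\big(\pi\xi_0,\ (\xi_{j+1}-\Phi(\xi_j))_{j\ge0}\big)$$
is $C^1$ near $0$. Its derivative at $0$ is invertible, as one sees by solving forward on $E$ and backward on $E'$. For small $t\neq0$, the inverse function theorem gives an orbit $\xi_j=tA^je+o(t)\kappa^j$ of $\Phi$.

This orbit stays near $0$ and tends to $0$. Its coordinate $r$ is nonzero initially, and remains nonzero because $r_+=r(l+O(r^2))$. The corresponding iterates accumulate exactly at the vertices and midpoints of the polygon. The vertices are nondegenerate local minimizers, and the gradient at the midpoints has norm $|G|>0$.

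*Step 4. The first iteration.* Let $x_1,d_1$ be the point and direction reached after the first return. By (2.2), the nonzero vector $d_1+g_1$ is orthogonal to $g_1$. Put
$$g_0=-\frac{\|g_1\|^2}{\|d_1+g_1\|^2}(d_1+g_1),\qquad x_0=x_1+\alpha_0g_0,$$
with $\alpha_0$ so large that $x_0$ is far from the polygon. Change $f$ smoothly near $x_0$ so that it has gradient $g_0$ there and a value large enough for (1.3). With $d_0=-g_0$ we have $g_1^Td_0=0$, $g_1^Ty_0=\|g_1\|^2$ and $\beta_1^{\rm HS}d_0=d_1+g_1$. So the run from $x_0$ joins the orbit of Step 3.

*Step 5. The other stationary points.* The degenerate stationary points of $f$ form a compact set $Z$ that is disjoint from the closure of $\{x_k\}$. Take a smooth, compactly supported function $\chi$ that equals $1$ near $Z$ and vanishes near that closure. Replace $f$ by $f-\chi(x)h^Tx$, where $h$ is a small regular value of $\nabla f$; such values exist by Sard's theorem. In the interior of the set $\{\chi=1\}$, the new stationary points are nondegenerate because $h$ is regular. Elsewhere they are nondegenerate by compactness, if $h$ is small enough. The run is unchanged. □

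Taking $\sigma<3/4$ in Theorem 3.2 shows that the additional restart in Corollary 2.9(i) cannot be omitted.
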